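# On the Independencies that Survive in a Probabilistic Logic Program on a Random Database

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rückschloß and Weitkämper derive conditional independencies of a probabilistic logic program from d-separation in its ground graph. They time this oracle on random directed acyclic graphs, observing either nothing or every second node. We ask what the oracle answers on such databases, and at which density the independencies disappear.

First, we find the threshold when few nodes are observed, where it requires a logarithmic average degree. We then show that observing a positive fraction of the nodes produces a phase transition at constant average degree. For every limiting distribution of the observed nodes along the causal order, we determine the critical degree and the limiting probability of d-connection. When every second node is observed, the critical degree is the first zero of the solution of $V''+\frac14\tanh(\tau/2)V=0$ with $V(0)=1$ and $V'(0)=-\frac12$, which is about $1.867$. The smallest critical degree over all sets of observations fixed in advance is about $1.206$. Finally, at the critical degree the part of the program that is relevant to a d-connected query passes from bounded size to linear treewidth.

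## 1 Introduction

An acyclic probabilistic logic program and a database together determine a Bayesian network on the ground atoms. Rückschloß and Weitkämper [11] apply d-separation [13] to this network and obtain an oracle for conditional independence. They evaluate it on randomly generated databases and report its running times. Their experiment raises a question about the answers themselves: when does a program on a random database have any independencies left to find? The following example makes this precise.

**Example 1.** The program evaluated in [11, §5] reads a directed acyclic graph from the predicates $n/1$ and $e/2$ and has the clauses

$$0.5::p(X)\leftarrow n(X).\qquad\quad 0.5::p(Y)\leftarrow p(X),n(X),n(Y),e(X,Y).$$

Its ground graph is a copy of the graph in the database. This graph has the nodes $1,\dots,S$, and each edge $i\to j$ with $i<j$ is present independently with probability $S^{-1/2}$. The queries ask whether two even nodes are d-separated, either by the empty set or by the set of odd nodes.

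Suppose that the only edges are $2\to6$, $4\to6$ and $6\to7$. Observing the odd nodes then connects $2$ and $4$, because the edge $6\to7$ activates the collider $6$. If instead the only edges are $2\to3$ and $3\to4$, the same observations separate $2$ and $4$. We want to know which of these effects prevails in a large database, and how this depends on the edge probability.

The closest earlier work is that of Feigenbaum et al. [5]. In the same random graph model they give upper bounds on the probability of d-separation and conclude that it is rare unless the graph is very sparse. We locate the transition exactly and compute the probabilities on both sides of it.

Our proof follows the scheme of branching process approximation and sprinkling, as used by Bollobás, Janson and Riordan [3] for giant components. Their theorem does not apply directly, since d-connection is not transitive and the status of a path depends on edges outside it. We therefore track the direction in which a node is entered, as in the meta-interpreter of [11] and in Shachter's Bayes-ball algorithm [12]. This leads to a pair of differential equations. All proofs are given in the appendix.

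## 2 On d-Separation in a Random Causal Structure

We begin by rewriting d-connection in terms of connected components. Let $G$ be a directed acyclic graph and let $\mathbf Z$ be a set of **observed** nodes. All other nodes are **hidden**. Every node counts as its own ancestor and descendant, and paths do not repeat nodes.

**Definition 1 (d-Connection).** A node is **activated** if it has a descendant in $\mathbf Z$. An inner node of an undirected path is a **collider** if both of its edges on the path point into it. The path is **d-connecting** if its colliders are activated and its other nodes are hidden. Two hidden nodes are **d-connected** if such a path joins them, and **d-separated** otherwise.

Nodes that are d-separated are conditionally independent in every Bayesian network on $G$ [13]. Nodes that are d-connected are conditionally dependent in some Bayesian network on $G$ [6]. Note that adding edges never destroys a d-connection.

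**Definition 2 (Active Graph and Cluster).** The **active graph** $H$ consists of the activated nodes and of those edges between them that start at a hidden node. A **free ancestor** of a hidden node $a$ is the start of a directed path to $a$ that contains only hidden nodes. The **cluster** $K(a)$ is the union of the connected components of $H$ that contain a free ancestor of $a$. We write $|K(a)|$ for its number of hidden nodes.

The next statement is a variant of the moralization criterion of Lauritzen et al. [9].

**Lemma 1.** *Two distinct hidden nodes $a$ and $b$ are d-connected if and only if they have a common free ancestor or $K(a)\cap K(b)\neq\emptyset$.*

**Definition 3 (Random Causal Structure).** The graph $G(S,p)$ has the nodes $1,\dots,S$ and contains each edge $i\to j$ with $i<j$ independently with probability $p$. An event holds **with high probability** if its probability tends to one as $S\to\infty$.

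This model goes back to Barak and Erdős [1]. Horn and Magdon-Ismail [7] show that the first node acquires linearly many descendants at $p=\log S/S$. Janson [8] and Burghart [4] study descendants and ancestries in a related model. As long as few nodes are observed, d-connection also appears on the logarithmic scale.

**Theorem 1 (Few Observations).** *Let $p=\gamma\log S/S$, and let $a\ne b$ be hidden nodes with $a/S\to x$ and $b/S\to y$, where $0<x\le y\le1$. Put*

*i) $\gamma_*:=\dfrac1{x+y}$ if $\mathbf Z=\emptyset$,*

*ii) $\gamma_*:=\min\left\{\dfrac1{x+y},\dfrac{1-\kappa}{1+x}\right\}$ if $\mathbf Z$ consists of the multiples of $\lceil S^{1-\kappa}\rceil$, where $0<\kappa<1$.*

*With high probability, $a$ and $b$ are d-separated if $\gamma<\gamma_*$ and d-connected if $\gamma>\gamma_*$.*

The threshold in ii) tends to zero as $\kappa\to1$. The observations of Example 1 therefore call for a different scale.

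## 3 A Formalism for Dense Observations

From now on let $p=c/S$ for a constant $c>0$, the limiting average degree. Since it matters where the observations lie in the causal order, we first record their distribution.

**Definition 4 (Height and Profile).** The **height** of the node $i$ is $1-i/S$, so that parents are higher than their children. A sequence of sets $\mathbf Z_S\subseteq\{1,\dots,S\}$ has the measurable function $\rho:[0,1]\to[0,1]$ as its **profile** if

$$\frac1S\,\#\{i\in\mathbf Z_S: 1-i/S\le t\}\longrightarrow\int_0^t\rho\qquad\text{for all }t\in[0,1].$$

We write $\sigma:=1-\rho$.

**Example 2.** The odd nodes have the constant profile $\frac12$. Observing each node independently with probability $\rho$ almost surely yields the constant profile $\rho$. The profile of the last $\lfloor\beta S\rfloor$ nodes is the indicator function of $[0,\beta]$.

All differential equations below are understood to hold almost everywhere, with absolutely continuous solutions.

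**Definition 5 (Activation Probability).** The **activation probability** $\alpha$ is given by

$$\alpha=1-\sigma e^{-A},\qquad A'=c\alpha,\qquad A(0)=0. \tag{1}$$

Here $A(t)$ is the mean number of activated children of a node at height $t$. Such a node fails to be activated exactly if it is hidden and has no activated child.

**Example 3.** For a constant profile we obtain $\alpha(t)=\rho e^{ct}/(\sigma+\rho e^{ct})$.

**Definition 6 (Connection Equations).** Set

$$u(U,D):=\sigma\,(1-e^{-U-D}),\qquad d(U,D):=\alpha\,(1-e^{-U})+\sigma e^{-U}(1-e^{-D}).$$

The **connection equations** on $[0,1]$ are

$$U'=-c\,u(U,D),\qquad D'=c\,d(U,D),\qquad U(1)=D(0)=0. \tag{2}$$

We denote their largest non-negative solution by $(U,D)$ and put $\theta:=1-e^{-U-D}$. The **linearized equations** are

$$V'=-c\sigma\,(V+W),\qquad W'=c\,(\alpha V+\sigma W). \tag{3}$$

We denote by $(V,W)$ their solution with value $(1,0)$ at $t=0$, and by $(\tilde V,\tilde W)$ their solution with value $(0,1)$ at $t=1$.

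The largest solution of (2) exists by Lemma 3 in the appendix. Intuitively, $U(t)$ and $D(t)$ are the mean numbers of parents and children through which a d-connecting path at height $t$ can be continued indefinitely. A node entered from a child passes the path on only if it is hidden. A node entered from a parent passes it upwards if it is activated, and downwards if it is hidden.

## 4 A Phase Transition for Conditional Independencies

Fix observations with profile $\rho$ in $G(S,c/S)$, and let $a\neq b$ be hidden nodes whose heights converge to $s$ and $t$. Our main result is the following.

**Theorem 2 (Phase Transition).** *The probability that $a$ and $b$ are d-connected converges to $\theta(s)\theta(t)$. Further, there is a **critical degree** $c_*\in[0,\infty]$, depending only on $\rho$, with the following properties.*

*i) If $c\le c_*$, then $V\ge0$ and $\theta=0$ on $[0,1]$.*

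*ii) If $c>c_*$, then $V$ takes a negative value and $\theta>0$ on all of $[0,1]$.*

Below the critical degree, the linearized equations also give the exact rate.

**Theorem 3 (Subcritical Rate).** *If $V>0$ on $[0,1]$ and $0<s<t<1$, then*

$$S\cdot\mathbb P(a\text{ and }b\text{ are d-connected})\longrightarrow\frac{c\,(V+W)(s)\,(\tilde V+\tilde W)(t)}{V(1)}.$$

For a constant profile, the condition $V>0$ says precisely that $c<c_*$, and the critical degree is the zero of a single function.

**Corollary 1 (Evenly Spread Observations).** *For a constant profile $\rho\in(0,1)$, the critical degree $c_*(\rho)$ is the first positive zero of the solution of*

$$V''(\tau)+\sigma\left(\frac{\rho e^{\tau}}{\sigma+\rho e^{\tau}}-\sigma\right)V(\tau)=0,\qquad V(0)=1,\quad V'(0)=-\sigma. \tag{4}$$

*Moreover, $c_*(\rho)=\frac12\log(2/\rho)+o(1)$ as $\rho\to0$, and $c_*(\rho)\sim\pi/(2\sqrt{1-\rho})$ as $\rho\to1$.*

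Hence the critical degree is not monotone in the amount of evidence. Too few observations leave the colliders inactive, while too many block the non-colliders.

**Example 4.** For the odd nodes, (4) becomes $V''+\frac14\tanh(\tau/2)V=0$, with the solution

$$V(\tau)=1-\frac{\tau}{2}-\frac{\tau^3}{48}+\frac{\tau^4}{192}+\frac{\tau^5}{1920}-\cdots.$$

Evaluating the series gives $c_*\approx1.867$. Averaging Theorem 2 over the heights, we find that two uniformly chosen even nodes are d-connected with limiting probability $(2U(0)/c)^2$.

Next, we ask which observations destroy independence earliest. For $\tau>0$ let $A_\tau$ be the positive solution of

$$A_\tau-1+e^{-A_\tau}=\frac{\tau^2}{\tau+1-e^{-\tau}},$$

and put

$$T(\tau):=\tau+\log\frac{e^{A_\tau}-1}{e^{\tau}-1},\qquad c_{\min}:=\inf_{\tau>0}T(\tau).$$

**Theorem 4 (Extremal Observations).**

*i) If the last $\lfloor\beta S\rfloor$ nodes are observed, where $0<\beta<1$, then $c>c_*$ if and only if $c>T(\beta c)$. In particular, every $c>c_{\min}$ exceeds the critical degree for some $\beta$.*

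*ii) Let $c\le c_{\min}$. For every sequence of sets $\mathbf Z_S$, with or without a profile, and all distinct hidden nodes $a_S$ and $b_S$, these nodes are d-separated with high probability.*

Numerically, $c_{\min}\approx1.206$ with $\tau\approx0.36$, which corresponds to observing roughly the last $30\%$ of the nodes.

It matters that the observations are fixed before the edges are drawn. If we may inspect the graph and observe all sinks other than $a$ and $b$, the criterion of [9] turns d-connection into ordinary connectivity, whose critical degree is $1$. Thus for $1<c\le c_{\min}$ the ground graph has a giant component, yet no observations fixed in advance d-connect a positive fraction of the pairs.

## 5 Consequences for the Experimental Evaluation

We return to Example 1. The even nodes span a copy of $G(\lfloor S/2\rfloor,S^{-1/2})$. By Theorem 1 i) and monotonicity, two uniformly chosen even nodes have a common ancestor in this subgraph with high probability. For large $S$, the oracle therefore answers almost all queries of both kinds with "not d-separated". To see both answers, one needs $p=\gamma\log S/S$ with $\gamma>\frac12$ for the first kind, and $p=c/S$ with $c>c_*(\frac12)$ for the second.

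The critical degree also affects the exact inference against which the oracle is compared. Call the subgraph on $K(a)$, $K(b)$ and the free ancestors of $a$ and $b$ the **relevant part** of the query. It contains all hidden parents of its nodes. In the conditional distribution of $a$ and $b$, the factors of the other components of $H$ cancel, and all remaining nodes sum out. So the query can be answered from the relevant part and the values of the observations.

**Theorem 5 (Size of the Relevant Part).** *In the situation of Theorem 2 the following hold.*

*i) If $c\le c_*$, then for every $\eta>0$ there is a $k$ such that, for all large $S$, the relevant part has at most $k$ nodes with probability at least $1-\eta$.*

*ii) If $c>c_*$, there is a $\delta>0$ such that, with high probability, either $a$ and $b$ are d-separated or the relevant part has treewidth at least $\delta S$.*

Up to the critical degree, exact inference thus reduces to a sum over boundedly many variables. Above it, variable elimination with explicit tables needs exponential space on almost all d-connected queries, whatever the elimination order.

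## 6 Conclusion

We determined when the oracle of [11] finds independencies on a random database. With few observations the threshold is logarithmic. With dense observations it is given by a linear differential equation, and the associated nonlinear equations yield the limiting probability of each answer. We also identified the observations with the smallest threshold and showed that the same transition governs the treewidth of a query.

Our results concern the answers of the oracle. Below the threshold they imply conditional independence for every choice of parameters. Above it they show that, with the stated probability, the ground graph does not imply independence. We have not shown that the covariance is then non-zero for the particular probabilities $0.5$ and the evidence that all odd atoms are true. This question and the width of the critical window remain open.

## Appendix

*Proof of Lemma 1.* A d-connecting path without colliders exists exactly if there is a common free ancestor. On a d-connecting path with a collider, let $v$ and $w$ be the nodes at which the ascents from $a$ and from $b$ end. They are free ancestors of $a$ and $b$. Every node from $v$ to $w$ is an ancestor of a collider, and every edge starts at a hidden node. So $v$ and $w$ lie in one component of $H$.

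Conversely, assume that there is no common free ancestor and that a component $C$ of $H$ lies in both clusters. Ascend from $a$ and from $b$ through hidden nodes until $C$ is first reached. The two ascents are disjoint, and we join their ends by a path in $C$. All colliders of the resulting path lie in $C$ and are activated. Its observed nodes are colliders, since they have no outgoing edges in $H$. ∎

*Proof of Theorem 1.* The expected number of directed paths from $v$ to $i>v$ is $p(1+p)^{i-v-1}$. If $i<j$ have a common ancestor, the last one is joined to them by edge-disjoint paths. The probability of this is at most

$$p(1+p)^{j-i-1}+\sum_{v<i}p^2(1+p)^{i+j-2v-2}\le2p\,e^{p(i+j)}.$$

If $a$ and $b$ are d-connected, then $a$ shares an ancestor with $b$ or with an observed node. These events have probabilities at most $S^{\gamma(x+y)-1+o(1)}$ and, in case ii), $S^{\kappa+\gamma(1+x)-1+o(1)}$. This settles $\gamma<\gamma_*$.

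For the converse we use two observations.

*Growth.* Start with a set of $k$ nodes and scan earlier hidden nodes in decreasing order, adding each one that has an edge into the current set. At size $i$ the waiting time is geometric with mean at most $1+1/(ip)$. Let $n=\lceil kS^{\gamma z}\rceil\le S^{1-\Omega(1)}$. The time to reach size $n$ has mean at most $(z+o(1))S$ and variance $O(n+p^{-2})=o(S^2)$. With high probability it is at most $(z+o(1))S$.

*Joining.* Given disjoint sets of sizes $n,n'=o(1/p)$, each earlier node independently has edges into both with probability $(1+o(1))nn'p^2$.

Let $\varepsilon>0$ be small. Suppose first that $\gamma(x+y)>1$. By monotonicity we may also assume $\gamma y<1$. By growth, $a$ and $b$ have at least $S^{\gamma(x-2\varepsilon)}$ and $S^{\gamma(y-2\varepsilon)}$ free ancestors after the node $\varepsilon S$. If these sets are disjoint, one of the first $\varepsilon S$ nodes is hidden and joins them with high probability, because $\gamma(x+y-4\varepsilon)>1$.

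Now suppose that $\gamma(1+x)>1-\kappa$ in case ii). We may also assume $\kappa+\gamma<1$. Grow a set from the $k=\Theta(S^\kappa)$ observed nodes after $(1-\varepsilon)S$. Before the scan reaches $\varepsilon S$, we obtain $n=\lceil kS^{\gamma(1-3\varepsilon)}\rceil$ nodes, which form $k$ connected pieces of $H$.

Consider a division of the pieces into two groups of at least $n/4$ nodes each. The probability that no hidden node before $\varepsilon S/2$ joins the groups is $\exp(-\Omega(Sn^2p^2))$. There are at most $2^k$ divisions, and $Sn^2p^2/k\to\infty$ because $2\gamma>1-\kappa$. So with high probability at least $n/2$ of the $n$ nodes become connected in $H$.

If this connected set contains no free ancestor of $a$ yet, a hidden node between $\varepsilon S/2$ and $\varepsilon S$ joins it to the free ancestors of $a$ with high probability, because $\kappa+\gamma(1+x-5\varepsilon)>1$. The same holds for $b$, and Lemma 1 applies. ∎

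For the remaining proofs we use the random tree $\mathcal T(t)$. Its root is hidden and has height $t$. Every node receives further neighbours whose heights form a Poisson process of intensity $c$ on $[0,1]$. Higher neighbours are parents and lower ones are children. A new node at height $r$ is observed with probability $\rho(r)$, and all these choices are independent.

The expected number of ascending paths leading away from a node into its subtree is at most $\sum_n c^n/n!=e^c$, and the same holds for descending paths. Hence almost surely all nodes have finitely many ancestors and descendants. A node entered from a parent has all its descendants in its own subtree. Its probability of being activated therefore satisfies (1) and equals $\alpha$.

**Lemma 2 (Local Limit).** *For finitely many distinct hidden nodes of $G(S,c/S)$ with limiting heights $t_1,\dots,t_m$, the neighbourhoods of any fixed radius are disjoint with high probability. They converge in distribution, with their orientations and observed nodes, to those of independent trees $\mathcal T(t_i)$. The convergence extends to the events that these nodes are activated, or that their clusters have at least $k$ hidden nodes. Moreover, for fixed $k$,*

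$$\mathbb P(a\text{ and }b\text{ are d-connected and }|K(a)|<k)\to0.$$

*Proof.* In a breadth-first exploration, every unseen node is adjacent to the current node independently with probability $c/S$. By Definition 4, the heights and observation marks of the new neighbours converge to the Poisson process above. In the limit no two heights coincide, so the orientations converge as well. Within a fixed radius, the explorations meet or close a cycle with probability $O(1/S)$.

In the tree we can list the free ancestors of the root, and decide whether any given node is activated, in finitely many steps. We can therefore explore the cluster until it is exhausted or $k$ hidden nodes have been found. With probability arbitrarily close to one, this stays within a fixed radius, so its outcome converges too.

Finally, d-connection requires a free ancestor of $b$ to lie in $K(a)$ or among the free ancestors of $a$. If $|K(a)|<k$, this forces the two explorations to meet. ∎

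For a continuous function $F\ge0$, let $\mathcal D[F]$ be the solution of $Y'=c\,d(F,Y)$ with $Y(0)=0$.

**Lemma 3 (Survival).** *The equations (2) have a largest non-negative solution $(U,D)$, and the root of $\mathcal T(t)$ has an infinite cluster with probability $\theta(t)$. Further, if*

$$F(t)\le c\int_t^1u(F,\mathcal D[F])\qquad\text{for all }t, \tag{5}$$

*then $F\le U$ and $\mathcal D[F]\le D$.*

*Proof.* Every infinite path in the tree has infinitely many colliders. By König's lemma and the argument of Lemma 1, the cluster of the root is infinite exactly if an infinite d-connecting path starts there.

We define $n$-good nodes, entering each node from the side of the root.

- A node entered from a child is $0$-good if it is hidden. It is $(n+1)$-good if it is hidden and has a further $n$-good neighbour.
- A node entered from a parent is $0$-good if it is activated. It is $(n+1)$-good if it is activated and has a further $n$-good parent, or if it is hidden and has an $n$-good child.

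By induction, $(n+1)$-good nodes are $n$-good. In particular, good nodes entered from a parent are activated. An infinite d-connecting path starts at the root exactly if the root has an $n$-good neighbour for every $n$.

The numbers of further $n$-good parents and children of a node at height $t$ are independent Poisson variables. Their means satisfy $U_0(t)=c\int_t^1\sigma$, $D_0=A$ and

$$U_{n+1}(t)=c\int_t^1u(U_n,D_n),\qquad D_{n+1}(t)=c\int_0^td(U_n,D_n).$$

The two terms of $d$ correspond to the presence and absence of a good parent. The means decrease to a solution $(U,D)$ of (2), and the probability of an infinite cluster is $1-e^{-U-D}$.

Since $\sigma(1-e^{-A})\le\alpha$, both $u$ and $d$ are non-decreasing in both arguments as long as $D\le A$. For the same reason $d(F,A)\le\alpha$, which gives $\mathcal D[F]\le A$. Under (5) we also have $F\le U_0$. By induction, $(F,\mathcal D[F])\le(U_n,D_n)$ for all $n$. This proves the last assertion and the maximality of $(U,D)$. ∎

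**Lemma 4 (Criticality).** *Either $\theta=0$ or $\theta>0$ on all of $[0,1]$. The latter holds if and only if $V$ takes a negative value. Further, $\theta(t)$ is non-decreasing and left-continuous in $c$.*

*Proof.* A solution of the differential equations in (2) that passes through $(0,0)$ vanishes identically. This gives the first claim.

Suppose that $V$ takes a negative value. Multiply the right-hand sides of (3) by a constant $\mu<1$, so close to $1$ that the solution $(V_\mu,W_\mu)$ starting at $(1,0)$ still has a zero in its first component. Keep both functions constant from the first such zero on. They are then non-negative. For small $\varepsilon>0$ we have

$$u(\varepsilon V_\mu,\varepsilon W_\mu)\ge\mu\varepsilon\sigma(V_\mu+W_\mu),\qquad d(\varepsilon V_\mu,\varepsilon W_\mu)\ge\mu\varepsilon(\alpha V_\mu+\sigma W_\mu).$$

The second inequality gives $\mathcal D[\varepsilon V_\mu]\ge\varepsilon W_\mu$. The first then shows that $\varepsilon V_\mu$ satisfies (5). Hence $U(0)\ge\varepsilon$.

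Conversely, assume that $V\ge0$ and $\theta>0$. Then $W\ge0$. The function $w:=VD-WU$ satisfies $w(0)=0$, $w(1)=V(1)D(1)\ge0$ and

$$w'=cV\,\big(d(U,D)-\alpha U-\sigma D\big)+cW\,\big(u(U,D)-\sigma(U+D)\big).$$

Both brackets are non-positive, and the second is negative wherever $\sigma>0$. It follows that $w(1)=0$ and that $\sigma W=0$ almost everywhere. But then $V'=-c\sigma V$, so $V(1)>0$. Since $D(1)=U(1)+D(1)>0$, this contradicts $w(1)=0$.

Monotonicity in $c$ follows by thinning the tree. For left-continuity, assume $\theta>0$ at $c$ and fix $\lambda\in(0,1)$. From $d(\lambda U,\lambda D)\ge\lambda d(U,D)$ we get $\mathcal D[\lambda U]\ge\lambda D$. As $c'\to c$, the function $\mathcal D_{c'}[\lambda U]$ formed with the degree $c'$ converges uniformly to $\mathcal D[\lambda U]$.

Since $U+D$ is bounded and bounded away from zero, strict concavity yields an $\eta>0$ with

$$1-e^{-\lambda(U+D)}\ge(1+\eta)\,\lambda\,(1-e^{-U-D}).$$

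So $\lambda U$ satisfies (5) for all degrees $c'<c$ close to $c$. By Lemma 3, the largest solution at $c'$ is at least $(\lambda U,\lambda D-o(1))$. Now let $\lambda\to1$. ∎

The next lemma uses a theorem of Lee, Lee and Oum [10]: for every constant $C>1$, the undirected random graph on $m$ nodes with edge probability $C/m$ has treewidth $\Omega(m)$ with high probability.

**Lemma 5 (A Large Component).** *If $\theta>0$ at the degree $c_0$ and $c_1>c_0$, there is a $\delta>0$ such that, with high probability, the active graph of $G(S,c_1/S)$ has a component with treewidth at least $\delta S$ and at least $\delta S$ hidden nodes.*

*Proof.* At the degree $c_0$ put $\nu:=\int_0^1\sigma(1-e^{-D})$. If $\nu=0$, then (2) forces $U=0$ and hence $D=0$. So $\nu>0$.

With probability $1-e^{-D(t)}$, an infinite d-connecting path leaves the root of $\mathcal T(t)$ through a child. The root then lies in an infinite component of the active graph. Fix $k$ and apply Lemma 2 to one and to two uniformly chosen nodes. By Chebyshev's inequality, with high probability at least $\nu S/2$ hidden nodes of $G(S,c_0/S)$ lie in components of the active graph with at least $k$ hidden nodes.

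Choose a rooted spanning tree of each such component. Repeatedly cut off a minimal rooted subtree with at least $k$ hidden nodes. A piece with root $v$ has at most $1+(k-1)\deg v$ hidden nodes, and fewer than $k$ are left over in each component. If we obtain $m$ pieces in total, Hölder's inequality gives

$$\frac{\nu S}2\le k\sum_{\text{roots }v}(\deg v+1)\le k\,m^{2/3}\Big(\sum_{v=1}^S(\deg v+1)^3\Big)^{1/3}.$$

The last sum has mean and variance $O(S)$. So with high probability $m\ge\eta k^{-3/2}S$, where $\eta>0$ does not depend on $k$.

Now raise the degree to $c_1$. Every edge between hidden activated nodes belongs to the active graph. Any two pieces are therefore joined independently with probability at least $(1-o(1))(c_1-c_0)k^2/S$. For a sufficiently large constant $k$, this exceeds $2/m$. By [10], the graph on the pieces has a component of treewidth $\Omega(S)$, which necessarily contains $\Omega(S)$ pieces. It is a minor of a component of the active graph, and this component is as required. ∎

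*Proof of Theorems 2 and 5.* By Lemma 4, the degrees with $\theta>0$ form an upward closed set. This set is open, since $V$ depends continuously on $c$. It therefore has the form $(c_*,\infty)$, which proves i) and ii) of Theorem 2.

By Lemma 2, the probability of d-connection is at most

$$\mathbb P(|K(a)|\ge k,\ |K(b)|\ge k)+o(1).$$

Letting first $S$ and then $k$ tend to infinity, Lemma 3 bounds its upper limit by $\theta(s)\theta(t)$. For $c\le c_*$ this completes Theorem 2. In this case the cluster and the set of free ancestors are almost surely finite in the tree, so the exploration of Lemma 2 also gives Theorem 5 i).

For $c>c_*$, choose $c_*<c_1<c_2<c$ and couple the corresponding graphs as $G_1\subseteq G_2\subseteq G$. Lemma 5 provides a component $L$ of the active graph of $G_1$, with a constant $\delta$ that does not depend on $c_2$.

Suppose that the cluster of $a$ in $G_2$ has at least $k$ hidden nodes. Either it contains $L$ already, or with probability at least $1-e^{-(c-c_2)\delta k}$ an edge of $G$ joins one of its hidden nodes to a hidden node of $L$. In both cases $L\subseteq K(a)$ in $G$. The same applies to $b$. Writing $\theta_{c_2}$ for $\theta$ at the degree $c_2$, Lemmas 2 and 3 give

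$$\liminf_{S\to\infty}\mathbb P\big(L\subseteq K(a)\cap K(b)\big)\ge\theta_{c_2}(s)\,\theta_{c_2}(t)-2e^{-(c-c_2)\delta k}.$$

Let $k\to\infty$ and then $c_2\to c$. By Lemma 4, the right-hand side tends to $\theta(s)\theta(t)$. The event on the left implies d-connection by Lemma 1, so Theorem 2 follows. As the two events have the same limiting probability, we also obtain Theorem 5 ii). ∎

*Proof of Theorem 3.* Let $\alpha_S(i)$ be the probability that the node $i$ is activated. By Lemma 2, these weights have the profile $\rho+\sigma(1-e^{-A})=\alpha$, in the sense of Definition 4. Define the weight of a possible path from $a$ to $b$ as the product of $p$ for each edge, $\alpha_S(i)$ for each collider $i$, and the indicator of being hidden for each other inner node.

We first bound the contribution of long paths. As in [6], take a d-connecting path with the fewest colliders, and for each collider a directed path to $\mathbf Z$ that stops at its first observed node. If one of these returned to the path, or if two of them met, following them would give a d-connecting path with fewer colliders. So the path and its activations use disjoint sets of edges. The inequality of van den Berg and Kesten [2] bounds the probability that increasing events occur on disjoint sets of edges by the product of their probabilities. Hence a given path occurs in this way with probability at most its weight.

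Multiply the right-hand sides of (3) by $\mu>1$ and start at $(1,\varepsilon)$. For $\mu$ close to $1$ and small $\varepsilon>0$, both components of the solution $(V_1,W_1)$ are positive on $[0,1]$, and

$$c\int_r^1\sigma(V_1+W_1)\le\frac{V_1(r)}\mu,\qquad c\int_0^r(\alpha V_1+\sigma W_1)\le\frac{W_1(r)}\mu.$$

The corresponding sums over nodes converge to these integrals uniformly in $r$. For large $S$, they therefore satisfy the same bounds with some $\mu'\in(1,\mu)$. Iterating, the paths with $n$ inner nodes have total weight $O(\mu'^{-n}/S)$, uniformly in $n$.

Next, consider paths of bounded length. The expected number of pairs of distinct such paths from $a$ to $b$ is $O(S^{-2})$. Given that one path is present, its colliders are activated asymptotically independently, by Lemma 2. Together with the bound on long paths, this shows that the desired limit is the sum over all lengths of the limiting total weights, multiplied by $S$.

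Write this sum as $P(s)+Q(s)$, according to whether the first edge leads upwards or downwards. Splitting off that edge gives

$$P(r)=c\,\mathbf 1_{r<t}+c\int_r^1\sigma(P+Q),\qquad Q(r)=c\,\mathbf 1_{r>t}+c\int_0^r(\alpha P+\sigma Q).$$

Thus $(P,Q)=\xi\,(V,W)$ below $t$ and $(P,Q)=\tilde\xi\,(\tilde V,\tilde W)$ above $t$, for constants $\xi$ and $\tilde\xi$. The jumps at $t$ give

$$\xi V(t)-\tilde\xi\tilde V(t)=c=\tilde\xi\tilde W(t)-\xi W(t).$$

The system (3) has trace zero, so $V\tilde W-W\tilde V$ is constant and equals $V(1)$. We conclude that $\xi=c\,(\tilde V+\tilde W)(t)/V(1)$. ∎

*Proof of Corollary 1.* Substitute $\tau=ct$ in (3) and eliminate $W$. With Example 3 this yields (4), which no longer involves $c$. Its zeros are simple, so the first claim follows from Theorem 2.

As $\rho\to1$, the function $z\mapsto V(z/\sqrt\sigma)$ converges locally uniformly to $\cos z$. This gives the second asymptotic formula.

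For $\rho\to0$ put $f:=e^\tau V$ and $g:=e^{-\tau}(V+V')$. Then

$$f'=e^{2\tau}g,\qquad g'=-e^{-2\tau}(1-\sigma^2+\sigma\alpha)f,\qquad f(0)=1,\quad g(0)=\rho.$$

The quotient $(1-\sigma^2+\sigma\alpha)/\rho$ is bounded by $2+e^\tau$ and converges to it. On the interval $0\le\tau\le\min\{c_*,\frac12\log(4/\rho)\}$ we have $g\le\rho$, hence $0\le f\le3$ and $g=O(\rho)$. So $f\to1$ on bounded intervals. By dominated convergence,

$$g/\rho=-1+e^{-\tau}+e^{-2\tau}+o(1)$$

uniformly on the whole interval. Integrating gives $f=1-\frac12\rho e^{2\tau}+o(1)$. The interval therefore ends at $c_*$, and $\rho e^{2c_*}\to2$. ∎

*Proof of Theorem 4.* i) Rescale the heights to $[0,c]$ and put $\tau:=\beta c$. On $[0,\tau]$ we have $\sigma=0$, so $V(\tau)=1$ and $W(\tau)=A(\tau)=\tau$. Beyond $\tau$ we have

$$\alpha=1-e^{-A},\qquad\alpha'=\alpha(1-\alpha),\qquad V''=(1-\alpha)V,\qquad V'(\tau)=-1-\tau.$$

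Since $(A-\alpha)'=\alpha^2$, the functions $1/\alpha$ and $(A-\alpha)/\alpha$ solve the equation for $V$. The initial values show that $V$ is a positive multiple of

$$\frac1\alpha\left(\frac{\tau^2}{\tau+1-e^{-\tau}}-\big(A-1+e^{-A}\big)\right).$$

So $V$ becomes negative exactly when $A$ exceeds $A_\tau$. As $e^{A(r)}-1=(e^\tau-1)e^{r-\tau}$, this happens exactly for $r>T(\tau)$. Note that $T(\tau)>\tau$ because $V(\tau)=1$. If $c>c_{\min}$, we may thus choose $\tau$ with $T(\tau)<c$ and take $\beta=\tau/c$.

ii) It suffices to treat subsequences along which $|\mathbf Z_S|/S$ converges to some $\beta$. Edges that leave an observed node lie on no d-connecting path and are not needed for activation, so we delete them. We then move all observed nodes to the end of the order, keeping the order of the hidden nodes. Every remaining possible edge is still possible. By monotonicity, the probability of d-connection is at most that in the model where the last $|\mathbf Z_S|$ nodes are observed.

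Along a further subsequence, the new heights of $a_S$ and $b_S$ converge. If $0<\beta<1$, then $c\le T(\beta c)$, so $V\ge0$ by i). For $\beta=0$ we have $V(t)=e^{-ct}$, and for $\beta=1$ we have $V=1$. In every case Theorem 2 gives the limit zero. ∎
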